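# A SHORT EXISTENCE PROOF FOR OPTIMAL DEAD LOADS IN POLYCONVEX HYPERELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lubkoll, Schiela, and Weiser on the existence of optimal dead loads for a hyperelastic body. As in their work, the stored energy is polyconvex, coercive, and singular at vanishing determinant, and the cost is weakly lower semicontinuous and coercive in the load. No result from the existence theory of elasticity is quoted. A pointwise inequality replaces the usual argument that weak limits preserve orientation, and one compactness lemma yields both a feasible and an optimal pair. The theorem holds as stated if the Dirichlet boundary has positive area. For pure traction problems we show that it needs an additional condition, and we prove it under one that is necessary and sufficient.

**Key words.** polyconvex elasticity, optimal control, direct method

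**AMS subject classifications.** 49J20, 49J45, 74B20

## 1. Introduction.

A facial implant exerts a force on the surrounding soft tissue, and the shape of the face is the elastic response to this force. Lubkoll, Schiela, and Weiser [9] used this observation to pose implant design as an optimal control problem. Their main result [9, Thm. 3.1] asserts that an optimal control exists if the force is a dead load and the state is a global minimizer of a coercive polyconvex energy. An extension to contact problems was given in [13].

The proof in [9] rests on Ball's existence theory [1] in the form given by Ciarlet [5, Chapter 7]. Together with the results it quotes, it has six parts:

- (a) weak continuity of the minors of the deformation gradient;
- (b) lower semicontinuity of the energy, by Mazur's lemma;
- (c) positivity of the determinant of a weak limit;
- (d) existence of a state for every load, by the direct method;
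- (e) convergence of the minimal energies for weakly convergent loads, followed by comparison with a state for the limit load;
- (f) a second round of a priori bounds and compactness, for the control problem.

Part (c) is an argument of its own. One shows that the limit determinant is nonnegative and that the determinants converge strongly on its zero set. One then extracts a further subsequence and obtains a contradiction from Fatou's lemma. Ball [1] avoided this by assuming that the convex function representing the stored energy is infinite at zero determinant. In [3, 5, 9] only the stored energy itself is assumed to blow up, and Ball and Horner [2] showed that a given convex representative may then remain finite there.

Here we observe that the representative can always be exchanged for one that is infinite at nonpositive determinant (Lemma 3.2). This takes one affine inequality and removes (c). Next, we write the state constraint as a family of inequalities and pass to the limit in each of them, allowing an error that tends to zero (Lemma 3.4). This removes (d) and (e), and only one a priori estimate and one passage to the limit remain.

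The other ingredients are classical, and we include their proofs so that no work is hidden. Lemma 3.3 and the identities behind it are due to Ball [1, section 6], with earlier work by Reshetnyak [12]. We arrange its proof as two uses of the elementary case of the Murat–Tartar div-curl lemma [10]. The averaging in Lemma 3.4 is that of [3] and [5, Thm. 7.7-1], and testing almost minimizers against a fixed competitor is standard in $\Gamma$-convergence [7]. Lower bounds that are affine in the minors are also a standard tool [6, 8], but we have not seen them used to dispense with (c).

Section 2 states the problem, and section 3 contains the proof. The assumptions of [9] also admit a Dirichlet boundary of measure zero. In that case the theorem is false without a further condition. Section 4 gives a counterexample and verifies the condition for the tracking functional of [9].

**Notation.** We write $\mathbb M^3$ for the real $3\times3$ matrices with the Euclidean norm, and $\mathbb M^3_+$ for those with positive determinant. As in [9], $\operatorname{adj}F$ is the cofactor matrix, which equals $\det(F)F^{-T}$ for invertible $F$. We set
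$$M(F)=(F,\operatorname{adj}F,\det F).$$
The norm of $L^s(\Omega)$ is $\|\cdot\|_s$, and $p'=p/(p-1)$. Bold letters denote spaces of vector or matrix valued functions.

## 2. Modeling.

We recall the setting of [9, Assumptions 3.1 and 3.2].

### 2.1. Forward problem: Energy minimization.

*Assumption* 2.1.

1. $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. Its boundary is partitioned into measurable parts $\Gamma_d,\Gamma_t,\Gamma_c$ with $|\Gamma_t|,|\Gamma_c|>0$.

2. For finite exponents $p\ge2$, $q\ge p'$, $r>1$ and given Dirichlet data $u_0$, the admissible displacements are
$$U=\{u\in\mathbf W^{1,p}(\Omega):\ \operatorname{adj}(I+\nabla u)\in\mathbf L^q(\Omega),\ \det(I+\nabla u)\in L^r(\Omega),\ u=u_0\text{ a.e. on }\Gamma_d\}.$$

3. For almost every $x$, the stored energy $W:\Omega\times\mathbb M^3\to\mathbb R\cup\{+\infty\}$ has the following properties.

   *Polyconvexity.* There is a convex lower semicontinuous function $\mathbb W(x,\cdot):\mathbb M^3\times\mathbb M^3\times\mathbb R\to\mathbb R\cup\{+\infty\}$ with
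$$W(x,F)=\mathbb W(x,M(F))\quad\text{for }F\in\mathbb M^3_+. \tag{1}$$

   *Nonself penetration.*
$$\lim_{\det F\to0^+}W(x,F)=+\infty,\qquad W(x,F)=+\infty\ \text{ if }\det F\le0. \tag{2}$$

   *Coercivity.* With constants $\alpha>0$ and $\beta\in\mathbb R$ independent of $x$ and $F$,
$$W(x,F)\ge\alpha\left(|F|^p+|\operatorname{adj}F|^q+|\det F|^r\right)+\beta. \tag{3}$$

4. The strain energy
$$\mathcal E^S(u)=\int_\Omega W(x,I+\nabla u(x))\,dx,\qquad u\in U,$$
is finite for some $\bar u\in U$.

As in [9], the definition of $\mathcal E^S$ presupposes that its integrand is measurable. We need no other measurability of $W$ or $\mathbb W$. Subtracting $\beta$ from $W$ and $\mathbb W$ changes no minimizer, so from now on $\beta=0$ and $W\ge0$.

The loads belong to $G=\mathbf L^2(\Gamma_c)$, and the total energy is
$$\mathcal E(u,g)=\mathcal E^S(u)-\langle g,u\rangle,\qquad\langle g,u\rangle=\int_{\Gamma_c}g\cdot u\,ds.$$
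We call $(u,g)\in U\times G$ *feasible* if $u$ minimizes $\mathcal E(\cdot,g)$ over $U$, that is, if
$$\mathcal E^S(u)\le\mathcal E^S(v)+\langle g,u-v\rangle\quad\text{for all }v\in U. \tag{4}$$

### 2.2. Inverse problem: Cost functional.

For $u_k,u\in U$ we write $u_k\rightharpoonup u$ *in* $U$ if $u_k\rightharpoonup u$ in $\mathbf W^{1,p}(\Omega)$ and $M(I+\nabla u_k)\rightharpoonup M(I+\nabla u)$ in $\mathbf L^p\times\mathbf L^q\times L^r$.

*Assumption* 2.2. The cost $J:U\times G\to\mathbb R$ is sequentially lower semicontinuous under weak convergence in $U\times G$. For some $\alpha_J>0$ it satisfies
$$J(u,g)\ge\alpha_J\|g\|_G^2. \tag{5}$$

*Remark* 2.1. Weak lower semicontinuity with respect to $\mathbf W^{1,p}(\Omega)\times G$ implies the semicontinuity required here. Thus both natural readings of the assumption in [9] are covered.

## 3. Existence of solutions.

Let $m(u)\in\mathbb R^3$ be the mean value of $u$ over $\Gamma_d$ if $|\Gamma_d|>0$, and over $\Omega$ otherwise. In the first case $m$ is constant on $U$.

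**THEOREM 3.1.** *Let Assumptions* 2.1 *and* 2.2 *hold, and consider the problem*
$$\min_{(u,g)\in U\times G}J(u,g)\quad\text{subject to}\quad u\in\operatorname*{argmin}_{v\in U}\mathcal E(v,g). \tag{6}$$

(i) *If $|\Gamma_d|>0$, it has at least one solution.*

(ii) *If $|\Gamma_d|=0$, it has a solution if and only if it has a minimizing sequence $(u_k,g_k)$ for which $m(u_k)$ is bounded.*

*In both cases there is a feasible pair of the form $(u^*,0)$.*

Besides Fatou's lemma, the proof uses only the following textbook facts [4, 11].

- **(F1)** For $1<s<\infty$, bounded sequences in $L^s$ or $W^{1,s}$ have weakly convergent subsequences. Hence, if a bounded sequence in $L^s(\Omega)$ converges in distributions, then its limit lies in $L^s(\Omega)$ and the convergence is weak in that space.
- **(F2)** The embedding $W^{1,p}(\Omega)\to L^p(\Omega)$ and, since $p\ge2$, the trace $W^{1,p}(\Omega)\to L^2(\partial\Omega)$ are compact.
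- **(F3)** Poincaré's inequality: $\|v\|_{\mathbf W^{1,p}}\le C(\|\nabla v\|_p+|m(v)|)$ for all $v\in\mathbf W^{1,p}(\Omega)$.
- **(F4)** Mazur's lemma: if $z_k\rightharpoonup z$ in a Banach space, then for every $n$ the point $z$ lies in the norm closure of the convex hull of $\{z_k:k\ge n\}$.

We need three lemmas, all under Assumption 2.1. The first extends (1) to matrices of arbitrary determinant.

**LEMMA 3.2.** *For almost every $x$ there is a convex lower semicontinuous function $V_x:\mathbb M^3\times\mathbb M^3\times\mathbb R\to\mathbb R\cup\{+\infty\}$ such that $W(x,F)=V_x(M(F))$ for all $F\in\mathbb M^3$.*

*Proof.* By (2), for each $N\in\mathbb N$ there is $\varepsilon_N>0$ such that $W(x,F)\ge N$ whenever $0<\det F<\varepsilon_N$. Since $W\ge0$, it follows that
$$W(x,F)\ge N\left(1-\frac{\det F}{\varepsilon_N}\right)\quad\text{for all }F\in\mathbb M^3_+. \tag{7}$$
Define
$$V_x(F,H,\delta)=\max\left\{\mathbb W(x,F,H,\delta),\ \sup_{N\in\mathbb N}N\left(1-\frac{\delta}{\varepsilon_N}\right)\right\}.$$
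This is a supremum of convex lower semicontinuous functions. If $\det F>0$, then $V_x(M(F))=W(x,F)$ by (1) and (7). If $\det F\le0$, both sides are $+\infty$. □

The second lemma is Ball's weak continuity of minors.

**LEMMA 3.3.** *Let $\varphi_k\rightharpoonup\varphi$ in $\mathbf W^{1,p}(\Omega)$, and let $M(\nabla\varphi_k)$ be bounded in $\mathbf L^p\times\mathbf L^q\times L^r$. Then $M(\nabla\varphi)$ belongs to this space and is the weak limit of $M(\nabla\varphi_k)$ there.*

*Proof.* If $a\in W^{1,p}(\Omega)$ and $B\in\mathbf L^{p'}(\Omega)$ is divergence free, then
$$\nabla a\cdot B=\operatorname{div}(aB)\quad\text{in }\mathcal D'(\Omega). \tag{8}$$
Indeed, $\int_\Omega B\cdot\nabla\psi\,dx=0$ for all $\psi\in W_0^{1,p}(\Omega)$ by density, and we may take $\psi=\eta a$ with $\eta\in C_c^\infty(\Omega)$. Consequently,
$$a_k\rightharpoonup a\text{ in }W^{1,p},\quad B_k\rightharpoonup B\text{ in }\mathbf L^{p'},\quad\operatorname{div}B_k=0\quad\Longrightarrow\quad\nabla a_k\cdot B_k\to\nabla a\cdot B\text{ in }\mathcal D', \tag{9}$$
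because $\operatorname{div}B=0$ and, by (F2), $a_k\to a$ in $L^p$, so that $a_kB_k\to aB$ in $\mathcal D'$.

Let $(a_k,b_k,c_k)$ be a fixed cyclic permutation of the components of $\varphi_k$, and let $(a,b,c)$ be the same permutation for $\varphi$. The rows of $\operatorname{adj}\nabla\varphi_k$ are the three fields $B_k=\nabla b_k\times\nabla c_k$ obtained in this way. Their entries are
$$B_k\cdot e_i=\nabla b_k\cdot(\nabla c_k\times e_i).$$
The fields $\nabla c_k\times e_i=\operatorname{curl}(c_ke_i)$ are divergence free and converge weakly in $\mathbf L^p\subset\mathbf L^{p'}$. So (9) and (F1) give $B_k\rightharpoonup B:=\nabla b\times\nabla c$ in $\mathbf L^q\subset\mathbf L^{p'}$.

By (8) we also have $B_k\cdot e_i=\operatorname{div}(b_k\nabla c_k\times e_i)$, that is, $B_k=\operatorname{curl}(b_k\nabla c_k)$. Hence $\operatorname{div}B_k=0$, and (9) and (F1) apply once more:
$$\det\nabla\varphi_k=\nabla a_k\cdot B_k\rightharpoonup\nabla a\cdot B=\det\nabla\varphi\quad\text{in }L^r(\Omega).\qquad\square$$

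The third lemma passes to the limit in (4).

**LEMMA 3.4.** *Let $(u_k,g_k)\in U\times G$ be such that $\|g_k\|_G$ and $m(u_k)$ are bounded and*
$$\mathcal E^S(u_k)\le\mathcal E^S(v)+\langle g_k,u_k-v\rangle+\frac1k\quad\text{for all }v\in U. \tag{10}$$
*Then $u_k$ is bounded in $\mathbf W^{1,p}(\Omega)$, and a subsequence of $(u_k,g_k)$ converges weakly in $U\times G$ to a feasible pair.*

*Proof. Compactness.* Put $F_k=I+\nabla u_k$. By (F3), $\|u_k\|_{\mathbf W^{1,p}}\le C(1+\|F_k\|_p)$. Using (3), then (10) with $v=\bar u$ and the continuity of the trace, we find
$$\alpha\left(\|F_k\|_p^p+\|\operatorname{adj}F_k\|_q^q+\|\det F_k\|_r^r\right)\le\mathcal E^S(u_k)\le C\left(1+\|F_k\|_p\right).$$
Since $p>1$, the left-hand side is bounded, and so is $\|u_k\|_{\mathbf W^{1,p}}$. Pass to a subsequence with $u_k\rightharpoonup u$ in $\mathbf W^{1,p}(\Omega)$ and $g_k\rightharpoonup g$ in $G$. By (F2) the traces converge strongly in $\mathbf L^2(\partial\Omega)$. Therefore $u=u_0$ on $\Gamma_d$, and (10) yields
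$$\limsup_{k\to\infty}\mathcal E^S(u_k)\le\mathcal E^S(v)+\langle g,u-v\rangle\quad\text{for all }v\in U. \tag{11}$$
Lemma 3.3, applied to $\varphi_k=\mathrm{id}+u_k$, shows that $u\in U$ and $u_k\rightharpoonup u$ in $U$.

*Feasibility of the limit.* Put $F=I+\nabla u$. As $M(F_k)\rightharpoonup M(F)$ in $\mathbf L^1(\Omega)$, (F4) provides finite convex combinations
$$Z_n=\sum_{k\ge n}\lambda_{nk}M(F_k)\quad\text{with}\quad\|Z_n-M(F)\|_1\le2^{-n}.$$
These errors are summable, so $Z_n\to M(F)$ almost everywhere. By Lemma 3.2, for almost every $x$,
$$W(x,F(x))=V_x(M(F(x)))\le\liminf_{n\to\infty}V_x(Z_n(x))\le\liminf_{n\to\infty}\sum_{k\ge n}\lambda_{nk}W(x,F_k(x)).$$
Integrating the two outer terms and applying Fatou's lemma, we obtain
$$\mathcal E^S(u)\le\liminf_{n\to\infty}\sum_{k\ge n}\lambda_{nk}\,\mathcal E^S(u_k)\le\limsup_{k\to\infty}\mathcal E^S(u_k).$$
Together with (11), this is (4). □

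The function $V_x$ is never integrated, so its dependence on $x$ is immaterial. The sign of $\det F$ was not examined either. It is positive almost everywhere because (4) with $v=\bar u$ makes $\mathcal E^S(u)$ finite.

*Proof of Theorem* 3.1. We apply Lemma 3.4 twice.

*A feasible pair.* Since $0\le\inf_U\mathcal E^S<\infty$, we can choose $u_k\in U$ with $\mathcal E^S(u_k)\le\inf_U\mathcal E^S+1/k$. If $|\Gamma_d|=0$, replace $u_k$ by $u_k-m(u_k)$, which lies in $U$ and has the same strain energy. In either case $m(u_k)$ is constant, and Lemma 3.4 with $g_k=0$ gives a feasible pair $(u^*,0)$.

*An optimal pair.* The infimum in (6) therefore lies in $[0,J(u^*,0)]$. Let $(u_k,g_k)$ be a minimizing sequence of feasible pairs with $m(u_k)$ bounded. In case (i) every minimizing sequence qualifies, and in case (ii) one is assumed to exist. By (5) the loads are bounded, and (10) follows from (4). By Lemma 3.4, a subsequence converges weakly in $U\times G$ to a feasible pair. This pair is optimal by the lower semicontinuity of $J$.

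For the converse in (ii), note that a solution gives a constant minimizing sequence. □

## 4. Pure traction problems.

The condition $|\Gamma_d|>0$ is not listed in [9]. However, the proof there uses coercivity of $\mathcal E$ in the full norm of $\mathbf W^{1,p}(\Omega)$, which requires it. For pure traction, [9, Remark 3.2] suggests that a suitable cost can fix the free translations. We show that some condition is indeed needed, and that the cost used in [9] is suitable.

**PROPOSITION 4.1.** *Let Assumption* 2.1 *hold with $|\Gamma_d|=0$.*

(i) *The cost $J(u,g)=\exp(m(u)\cdot e_1)+\|g\|_G^2$ satisfies Assumption* 2.2*, but problem* (6) *has no solution.*

(ii) *Problem* (6) *has a solution if $J$ satisfies Assumption* 2.2 *and $J(u+c,g)=J(u,g)$ for all $c\in\mathbb R^3$. It also has a solution for the tracking functional*
$$J(u,g)=\frac12\|u-u_{\rm ref}\|^2_{\mathbf L^2(\Gamma_t)}+\frac\gamma2\|g\|_G^2,\qquad u_{\rm ref}\in\mathbf L^2(\Gamma_t),\ \gamma>0. \tag{12}$$

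*Proof.* (i) Assumption 2.2 holds because $m$ is weakly continuous. Along with $(u^*,0)$, all pairs $(u^*-se_1,0)$ are feasible, and their cost tends to $0$ as $s\to\infty$. Since $J>0$ everywhere, the infimum is not attained.

(ii) A feasible pair $(u,g)$ has finite strain energy, so (4) with $v=u\pm c$ gives $\langle g,c\rangle=0$ for all $c\in\mathbb R^3$. Hence, for any minimizing sequence $(u_k,g_k)$, the pairs $(u_k-m(u_k),g_k)$ are feasible. If $J$ is translation invariant, they form a minimizing sequence with zero means, and Theorem 3.1(ii) applies.

The functional (12) is convex and continuous on $\mathbf W^{1,p}(\Omega)\times G$ and obeys (5), so it satisfies Assumption 2.2. Along the minimizing sequence it bounds $g_k$ in $G$ and $u_k$ in $\mathbf L^2(\Gamma_t)$. By Lemma 3.4, $u_k-m(u_k)$ is bounded in $\mathbf W^{1,p}(\Omega)$, and thus in $\mathbf L^2(\Gamma_t)$. As $|\Gamma_t|>0$, the means $m(u_k)$ are bounded, and Theorem 3.1(ii) applies again. □

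## 5. Conclusion.

Under the assumptions of [9], and with a Dirichlet boundary of positive area, the existence of optimal dead loads follows from the product rule (8), the affine bound (7), and one passage to the limit in the inequalities (4). The method is still the direct method. It no longer needs an existence theorem for arbitrary loads, convergence of the minimal energies, or a separate argument for the orientation of the limit. For pure traction problems the same proof applies exactly when the translations can be kept bounded along a minimizing sequence, as they can for the tracking cost (12). Deformation dependent loads, which occur in the original implant model of [9], are not covered.
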